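# The Limits of First-Order Automata on Infinite Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order automata, introduced by Geatti, Gianola and Gigante, capture first-order linear temporal logic (FOLTL) on finite words, modulo any theory. Those authors expected the result to carry over to infinite words, with a Streett condition given by first-order sentences. We show that it does not, and we determine how far it extends, for one sort and countable domains. Modulo any theory with an infinite model, the sentence $\forall x\,\mathsf F p(x)$, with $p$ fresh, has no automaton, whatever condition is imposed on the truth values of the acceptance sentences. Over a fixed infinite structure, the answer depends exactly on how *saturated* the structure is. Automata whose runs are all accepting capture FOLTL if and only if the structure is not recursively saturated. Automata with arbitrary conditions do so if and only if it is not saturated. Büchi and Streett automata have an exact threshold strictly between these two. We also characterize the sentences that have a Büchi automaton on infinite domains. Having a Büchi automaton is $\Pi^1_2$-complete, so no decidable fragment expresses exactly these sentences.

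## 1 Introduction

The translation of linear temporal logic into Büchi automata underlies much of finite-state verification. For infinite-state systems, a natural specification language is first-order linear temporal logic (FOLTL). Geatti, Gianola and Gigante (2024) gave it a matching model, the *first-order automaton*, whose states are structures and whose transitions are described by a sentence. They proved that on finite words every FOLTL sentence has an equivalent automaton, modulo every theory.

Reactive systems, however, run forever. The same paper closes by proposing Büchi, Streett and Rabin conditions whose sets of states are described by sentences. It asserts, leaving the details to future work, that the encoding of FOLTL extends to such Streett automata.

The difficulty is that an eventuality with a free variable creates one obligation for each element of the domain. Known translations handle this by leaving the proposed model. They use one fairness constraint for each assignment (Padon et al. 2021), or counters in an extra sort whose interpretation is required to be standard (Lotan et al. 2026).

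Here we determine when such additions are needed. Working with one sort and countable domains, we obtain the following results.

1. The proposed extension fails modulo **every** theory with an infinite model, already for a sentence with one variable and one fresh predicate (Theorem 1).
2. We characterize the infinite structures over which automata capture FOLTL, for trivial, Büchi and arbitrary acceptance conditions. Each answer is the failure of a degree of saturation (Theorem 2).
3. The three thresholds differ, already among models of Presburger arithmetic (Theorem 3).
4. We characterize the sentences that have a Büchi automaton, over any class of words with infinite domains (Theorem 4).
5. Having a Büchi automaton is $\Pi^1_2$-complete. Hence any extension of the encoding to a decidable fragment misses, even up to equivalence, a sentence that has one (Theorem 5).
6. Some sentence has an automaton, but none with an effective acceptance condition (Theorem 6).

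Item 1 is a short compactness argument. The main work is a converse to it: an automaton that can wrongly accept a word *only if that word is saturated to a prescribed degree*.

Section 2 recalls the logical tools, and Section 3 defines the automata and proves Item 1. Section 4 gives the encoding, which Sections 5 and 6 apply to structures and to sentences. Section 7 discusses related work. Proofs are collected in the Appendix.

## 2 Preliminaries

We use one-sorted first-order logic with equality. All structures are countable, as in Geatti, Gianola and Gigante (2024). We identify formulas with their Gödel numbers, and subsets of $\mathbb N$ with binary sequences. In particular, the theory $\mathrm{Th}(N)$ of a structure $N$ is an element of $2^{\mathbb N}$. The classes $\Pi^0_1$, $\Sigma^1_1$ and $\Pi^1_2$ are the effective (lightface) ones.

**Definition 1 (Degrees of saturation).** Let $N$ be a structure over a recursive signature, and let $\alpha\subseteq\mathbb N$. We call $N$ *$\alpha$-saturated* if the following holds for every $\alpha$-recursive set of formulas $r(x,\bar y)$ and every tuple $\bar a$: if $r(x,\bar a)$ is finitely satisfiable in $N$, then it is realized in $N$. Moreover, $N$ is:

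- *recursively saturated* if it is $\emptyset$-saturated;
- *basis-saturated* if every nonempty $S\subseteq2^{\mathbb N}$ that is $\Sigma^1_1$ in $\mathrm{Th}(N)$ contains some $\alpha$ for which $N$ is $\alpha$-saturated;
- *saturated* if it is $\alpha$-saturated for every $\alpha$.

The first and third notions are the classical ones. Each notion in the list implies those above it. Note that $\alpha$-saturation passes to reducts over recursive subsignatures, and implies $\beta$-saturation for every $\beta\le_T\alpha$.

We use four known facts.

**Fact 1 (Kleene 1952; Craig and Vaught 1958).** Let $\Phi$ be a recursively enumerable set of sentences over a finite signature $\Lambda$, with no finite models. There is a sentence $\chi$, over a finite extension of $\Lambda$, such that the models of $\Phi$ are exactly the $\Lambda$-reducts of the models of $\chi$. For fixed $\Lambda$, one can compute $\chi$ from an index of $\Phi$.

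**Fact 2 (Resplendence; Barwise and Schlipf 1976; Ressayre 1977).** Let $N$ be countable and $\alpha$-saturated. Let $\Psi$ be an $\alpha$-recursive set of sentences over a recursive extension of its signature. If $\Psi\cup\mathrm{Th}(N)$ is consistent, then $N$ has an expansion satisfying $\Psi$.

Fact 2 is usually stated for $\alpha=\emptyset$, so the Appendix repeats its proof with the oracle. For the next fact, a *jump ideal* is a nonempty family of sets closed under Turing reducibility, join and jump.

**Fact 3 (Wilmers; see Engström 2004, Theorem 1.15 and Proposition 1.9).** Let $\mathcal S$ be a countable jump ideal, and let $\theta\in\mathcal S$ be a consistent theory over a recursive signature. Then $\theta$ has a countable model that is $\alpha$-saturated for all $\alpha\in\mathcal S$, and in which the type of every tuple belongs to $\mathcal S$.

**Fact 4 (Normal form).** From a $\Sigma^1_1$ relation $R\subseteq(2^{\mathbb N})^2$ one can compute a $\Pi^0_1$ class $P\subseteq(2^{\mathbb N})^3$ such that $R(\theta,\alpha)$ holds iff $(\theta,\alpha,\beta)\in P$ for some infinite set $\beta$.

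This is Kleene's normal form, with a function $f$ coded by the sequence $0^{f(0)}10^{f(1)}1\cdots$.

## 3 First-Order Automata on Infinite Words

**Words and logic.** Let $\Sigma$ be a finite signature whose symbols are marked *rigid* or *non-rigid*. A *word* is a sequence $w=\langle\sigma_0,\sigma_1,\ldots\rangle$ of $\Sigma$-structures that share their domain and the interpretation of the rigid symbols. It is a *$\mathcal T$-word* if every $\sigma_i$ satisfies the theory $\mathcal T$.

FOLTL extends first-order logic with the operators $\mathsf X$ (tomorrow), $\mathsf Y$ (yesterday), $\mathsf U$ (until) and $\mathsf S$ (since). They have their usual meaning over the positions $\mathbb N$, and $\mathsf F$ (eventually) and $\mathsf G$ (always) are derived as usual. Variables keep their values over time, and sentences are evaluated at position $0$.

Let $\Sigma^\infty$ consist of the rigid symbols and of a copy $s^i$ of each non-rigid symbol $s$ for every $i\in\mathbb N$. A word is then the same thing as a $\Sigma^\infty$-structure. The theory $\mathrm{Th}(w)$, elementary equivalence of words, and saturation of words all refer to this structure.

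**Definition 2 (First-order $\omega$-automata).** An *automaton* is a tuple $\mathcal A=\langle\Sigma,\Gamma,\phi_0,\phi_T,\bar\kappa,W\rangle$ with the following components:

- a finite *state signature* $\Gamma$, disjoint from $\Sigma$;
- a $\Gamma$-sentence $\phi_0$;
- a $(\Gamma\cup\Sigma\cup\Gamma')$-sentence $\phi_T$, where $\Gamma'$ is $\Gamma$ with its non-rigid symbols primed;
- *acceptance sentences* $\bar\kappa=(\kappa_1,\ldots,\kappa_k)$ over $\Gamma$, with $k\geq1$;
- an arbitrary *acceptance condition* $W\subseteq(\{0,1\}^k)^{\mathbb N}$.

A *run* on $w$ is a $\Gamma$-word $\langle\rho_0,\rho_1,\ldots\rangle$ on the domain of $w$ such that $\rho_0\models\phi_0$ and $\rho_i\oplus\sigma_i\oplus\rho'_{i+1}\models\phi_T$ for all $i$. Here $\oplus$ denotes the common expansion. The *trace* of the run lists the truth values of $\bar\kappa$ in $\rho_0,\rho_1,\ldots$. The word is *accepted* if some run has its trace in $W$.

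We read traces as elements of $2^{\mathbb N}$ by concatenating their bits. An automaton is:

- *looping* if $W$ contains every trace;
- *Büchi* if $k=1$ and $W$ consists of the traces with infinitely many $1$s;
- *effective* if $W$ is $\Sigma^1_1$.

Streett, Rabin and Muller automata are effective, and each of these classes includes the Büchi automata. An automaton *recognizes* a sentence $\phi$ *over* a class of words if it accepts exactly those words of the class that satisfy $\phi$. When no class is named, we mean all words.

**Runs as models.** Write $\psi^i$ for the result of replacing each non-rigid $s$ in $\psi$ by $s^i$, and each $s'$ by $s^{i+1}$. For a trace $\beta$, let $\mathrm{Run}_\beta$ consist of $\phi_0^0$, all the $\phi_T^i$, and each $\kappa_j^i$ or its negation, as prescribed by $\beta$. This set is recursive in $\beta$, uniformly. By definition,

$$w\text{ has a run with trace }\beta\iff w\text{ has an expansion satisfying }\mathrm{Run}_\beta.\tag{1}$$

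Once the trace is fixed, acceptance is therefore subject to compactness.

**Lemma 1.** *Suppose $\mathcal A$ accepts $w$, and let $r(x)$ be a set of $\Sigma^\infty$-formulas that is finitely satisfiable in $w$. Let $d$ be a fresh constant. Then $\mathrm{Th}(w)\cup\mathrm{Run}_\beta\cup r(d)$ is consistent for some $\beta\in W$. Hence $\mathcal A$ accepts a word that is elementarily equivalent to $w$ and realizes $r$.*

**Theorem 1.** *Let $\mathcal T$ be a theory with an infinite model, and let $p$ be a fresh non-rigid unary predicate. No automaton recognizes $\forall x\,\mathsf Fp(x)$ over the $\mathcal T$-words.*

This sentence is monodic and does not use equality. The theorem places no restriction on the state signature or on $W$.

## 4 From Temporal Logic to $\omega$-Automata

The proof of Theorem 1 replaces the underlying structure by another model of its theory. In applications that structure is often fixed, as with the integers, so the argument need not apply. We now build an automaton that takes full advantage of this.

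Intuitively, the automaton guesses a model of arithmetic on the domain and a table containing the whole input. It checks the table against the input, one position per step, and evaluates the temporal sentence on the table. If the guessed arithmetic is standard, the answer is right.

The automaton cannot demand standardness directly. Instead, it also guesses a truth predicate and an oracle $\alpha$, both subject to induction. A nonstandard guess then forces the input to be $\alpha$-saturated. The acceptance condition serves only to control which oracles can be guessed.

### The axioms

Fix $\Sigma$ and a $\Pi^0_1$ class $P\subseteq(2^{\mathbb N})^3$. Thus there is a recursive set of *forbidden* triples of binary strings of equal length, and $P$ consists of the triples of sequences with no forbidden prefix.

Let $\Lambda$ contain the rigid symbols of $\Sigma$ and these fresh rigid symbols:

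- arithmetic symbols $0,1,+,\cdot,<$;
- unary predicates $A$ and $B$, and a binary predicate $\mathit{Tr}$;
- for each non-rigid $s\in\Sigma$, a symbol $\hat s$ of the same kind with one extra argument.

We write $\underline n$ for the $n$-th numeral, and $(z)_j$ for the $j$-th entry of the sequence coded by $z$. For a $\Sigma^\infty$-formula $\eta$, let $\hat\eta$ be obtained by replacing each $s^i(\cdots)$ by $\hat s(\underline i,\cdots)$. Let $\eta_j$ be the $\Sigma^\infty$-sentence with code $j$, or $\bot$ if there is none.

The recursively enumerable set $\Phi_P$ has three groups of axioms.

**(A1)** Peano arithmetic, with induction for all $\Lambda$-formulas.

**(A2)** For every $\Sigma^\infty$-formula $\eta(v_0,\ldots,v_m)$, with code $e$,
$$\forall z\,\big(\mathit{Tr}(\underline e,z)\leftrightarrow\hat\eta((z)_0,\ldots,(z)_m)\big).$$

**(A3)** For every forbidden triple, of length $n$ say, the Boolean combination stating that this triple is not the triple of truth values of
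$$(\hat\eta_j)_{j<n},\qquad(A(\underline j))_{j<n},\qquad(B(\underline j))_{j<n}.$$

Let $\chi_P$ be the sentence that Fact 1 provides for $\Phi_P$. Its additional symbols are taken to be fresh and rigid.

### The encoding

The *standard translation* $\mathrm{ST}_\tau(\phi)$, for a time term $\tau$, replaces each non-rigid $s(\cdots)$ in an atom by $\hat s(\tau,\cdots)$. It commutes with connectives and quantifiers, and spells out the temporal operators using $<$ and $+1$. For instance, with $u,v$ fresh,
$$\mathrm{ST}_\tau(\psi_1\,\mathsf U\,\psi_2)=\exists u\ge\tau\,\big(\mathrm{ST}_u(\psi_2)\land\forall v\,(\tau\le v<u\to\mathrm{ST}_v(\psi_1))\big).$$

**Encoding 1 (From FOLTL to $\omega$-automata).** Let $\phi$ be an FOLTL $\Sigma$-sentence and let $W\subseteq2^{\mathbb N}$. The automaton $\mathcal A(\phi,P,W)$ is defined as follows.

1. Its state signature consists of the fresh symbols above and one non-rigid constant $t$.
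2. Its initial condition is $t=0$.
3. Its transition relation is
$$\chi_P\ \land\ \mathrm{ST}_0(\phi)\ \land\ t'=t+1\ \land\bigwedge_{s\in\Sigma\text{ non-rigid}}\forall\bar x\,\big(s(\bar x)\leftrightarrow\hat s(t,\bar x)\big),$$
with $=$ in place of $\leftrightarrow$ for function symbols.
4. Its only acceptance sentence is $B(t)$, and its acceptance condition is $W$.

Call $\alpha$ an *oracle for $w$* if $(\mathrm{Th}(w),\alpha,\beta)\in P$ for some $\beta\in W$.

**Lemma 2 (Correctness up to saturation).**

1. *If $w$ has an infinite domain, satisfies $\phi$, and has an oracle, then $\mathcal A(\phi,P,W)$ accepts $w$.*
2. *If $\mathcal A(\phi,P,W)$ accepts $w$, then $w$ has an infinite domain and an oracle $\alpha$ such that $w\models\phi$ or $w$ is $\alpha$-saturated.*

## 5 Capturing FOLTL Over a Fixed Structure

Let $M$ be a structure over a finite signature $\Delta$. An *$M$-word* is a word over a finite signature $\Sigma\supseteq\Delta$ in which the symbols of $\Delta$ are rigid and whose $\Delta$-reduct is $M$. A class of automata *captures FOLTL over $M$* if, for every such $\Sigma$, every FOLTL $\Sigma$-sentence is recognized over the $M$-words by an automaton of the class.

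**Theorem 2 (Three thresholds).** *Let $M$ be a countably infinite structure over a finite signature.*

1. *Looping automata capture FOLTL over $M$ iff $M$ is not recursively saturated.*
2. *Büchi automata capture FOLTL over $M$ iff effective automata do, iff $M$ is not basis-saturated.*
3. *Arbitrary automata capture FOLTL over $M$ iff $M$ is not saturated.*

*Whenever one of these classes fails to capture FOLTL over $M$, it fails to recognize $\forall x\,\mathsf Fp(x)$ over the $M$-words, for a fresh $p$.*

**Example 1.** The ordered groups $(\mathbb Z,+,<)$ and $(\mathbb Q,+,<)$, and the ordered field of real algebraic numbers, omit the recursive type $\{x>na:n\in\mathbb N\}$ for any $a>0$. Over them, FOLTL needs no acceptance condition at all. In contrast, $(\mathbb N,=)$, $(\mathbb Q,<)$ and the random graph are $\omega$-categorical, hence saturated. Over them, no acceptance condition suffices. So the presence of addition decides whether FOLTL over the ordered rationals has automata.

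For many theories, the middle threshold has a familiar form.

**Corollary 1.** *Let $M$ be as in Theorem 2, and suppose $\mathrm{Th}(M)$ has only countably many complete types without parameters. Then Büchi automata capture FOLTL over $M$ iff $M$ is not saturated.*

In general the thresholds differ, and the theory of $M$ does not determine which case applies.

**Theorem 3.** *Presburger arithmetic $\mathrm{Th}(\mathbb Z,+,<,0,1)$ has countable models $M_0,M_1,M_2$ such that FOLTL is captured:*

- *over $M_0$, by looping automata;*
- *over $M_1$, by Büchi automata but not by looping automata;*
- *over $M_2$, by arbitrary automata but not by effective automata.*

## 6 Recognizable Sentences

Modulo a theory with an infinite model, Theorem 1 rules out a translation of the whole logic. We now ask which individual sentences can be translated.

**Theorem 4.** *Let $\mathcal K$ be any class of $\Sigma$-words with infinite domains, and let $\phi$ be an FOLTL $\Sigma$-sentence. The following are equivalent.*

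1. *A Büchi automaton recognizes $\phi$ over $\mathcal K$.*
2. *An effective automaton recognizes $\phi$ over $\mathcal K$.*
3. *There is a $\Sigma^1_1$ relation $R$ such that, for all $w\in\mathcal K$:*
   - *(a) if $w\models\phi$, then $R(\mathrm{Th}(w),\alpha)$ holds for some $\alpha$;*
   - *(b) if $R(\mathrm{Th}(w),\alpha)$ holds and $w$ is $\alpha$-saturated, then $w\models\phi$.*

Intuitively, $\phi$ must survive the passage to sufficiently saturated words with the same theory, and a sufficient degree of saturation must be describable in a $\Sigma^1_1$ way. A weaker guarantee is available for all sentences.

**Corollary 2.** *Fix $\Sigma$. From an FOLTL sentence $\phi$ one can compute a Büchi automaton that accepts every model of $\phi$ with an infinite domain, and accepts only words elementarily equivalent to such models. Hence, for every theory $\mathcal T$ without finite models, it accepts a $\mathcal T$-word iff some $\mathcal T$-word satisfies $\phi$.*

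One might hope to replace the criterion of Theorem 4 by a syntactic one, such as a restriction on the free variables of eventualities. This is impossible, even up to equivalence.

**Theorem 5.** *There is a finite signature over which the set of FOLTL sentences recognized by Büchi automata is $\Pi^1_2$-complete. Consequently, no decidable subset of this set, and not even a $\Sigma^1_2$ subset, contains an equivalent of each of its members.*

One might also hope that, since sentences are finite objects, an effective condition suffices whenever any condition does. This fails too.

**Theorem 6.** *Some FOLTL sentence is recognized by an automaton, but by no effective automaton.*

## 7 Discussion, Related Work, and Future Directions

The finite-word encoding of Geatti, Gianola and Gigante (2024) is unaffected by our results. Its proposed extension to Streett automata fails modulo every theory with an infinite model, once a fresh unary predicate is available. Over a fixed countably infinite structure, a translation exists exactly when the structure is not basis-saturated.

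The closest translations are the two cited in the Introduction. The tableau of Padon et al. (2021) imposes fairness for every assignment to the free variables of a temporal subformula. Theorem 1 shows that these parameters cannot be eliminated, even with a larger state signature. Lotan et al. (2026) remove fairness by using timers in a sort interpreted as $\mathbb N\cup\{\infty\}$. This essentially gives the positive part of Theorem 2(1) for structures, such as the ordered integers, that define a copy of $(\mathbb N,<)$. Our theorem shows that one omitted recursive type is enough, and is also necessary. Vardi (1991) studied recursive $\omega$-automata, where states are coded by standard natural numbers and infinite nondeterminism can replace acceptance conditions. Theorem 3 shows that this replacement can fail over other structures.

Several ingredients of our proofs are classical. Lemma 1 is the usual construction of a nonstandard element. Clocks that link temporal formulas to arithmetic appear in Abadi (1989). The argument that an inductive truth predicate makes a nonstandard model recursively saturated is standard (Kaye 1991, Chapter 15). Basis saturation is a parameter-free relative of the $\beta$-saturation that Engström (2004) studies for models of arithmetic. To our knowledge, the correspondence between acceptance conditions and degrees of saturation, and Theorems 2–6, are new.

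Encoding 1 is a tool for studying expressive power. Its state signature contains arithmetic, so it does not yield monadic automata or decision procedures. We leave open the analogue of Theorem 2 for monadic automata. We also do not know whether Büchi recognizability is decidable for one-variable sentences without equality, since the sentences used for Theorem 5 lie outside that fragment.

## Appendix A: Proofs

### Proof of Fact 2

Let $D$ be the elementary diagram of $N$. Since $\Psi\cup\mathrm{Th}(N)$ is consistent, so is $\Psi\cup D$. Call a sentence of the extended signature, with parameters from $N$, *safe* if it is consistent with $\Psi\cup D$. We claim that if $\exists x\,\psi(x,\bar a)$ is safe, then $\psi(b,\bar a)$ is safe for some $b\in N$.

Let $r(x,\bar y)$ be the set of formulas $\eta$ over the signature of $N$ such that $\Psi\vdash\forall x\bar y\,(\psi\to\eta)$. This set is recursively enumerable in $\alpha$, so padding its formulas gives an equivalent $\alpha$-recursive set. It is closed under conjunction, and safety gives $N\models\exists x\,\eta(x,\bar a)$ for each $\eta\in r$. Hence some $b$ realizes $r(x,\bar a)$.

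Suppose $\psi(b,\bar a)$ is not safe. Then it contradicts $\Psi$ together with a finite part of $D$. Quantify the other parameters of that part existentially, and conjoin the equalities that hold among $b,\bar a$. This gives a formula $\delta(x,\bar y)$, true of $(b,\bar a)$, with $\Psi\vdash\forall x\bar y\,(\psi\to\neg\delta)$. But then $\neg\delta\in r$, a contradiction.

Now enumerate all sentences with parameters from $N$. Build an increasing sequence of safe conjunctions that decides each of them and, by the claim, witnesses each accepted existential sentence by an element of $N$. The resulting complete theory contains $\Psi\cup D$ and has all its witnesses in $N$. Its Henkin model is the required expansion. ∎

### Proof of Lemma 1

Let $\beta$ be the trace of an accepting run on $w$. By (1), some expansion of $w$ satisfies $\mathrm{Th}(w)\cup\mathrm{Run}_\beta$. In that expansion, any finite part of $r(d)$ is satisfied by a suitable value of $d$. By compactness and Löwenheim–Skolem, the whole set has a countable model. By (1), its $\Sigma^\infty$-reduct is accepted. ∎

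### Proof of Theorem 1

Take a countably infinite model $M$ of $\mathcal T$, with elements $a_0,a_1,\ldots$. Let $w$ be the word whose $i$-th letter is $M$ with $p=\{a_i\}$. Then $w\models\forall x\,\mathsf Fp(x)$, while
$$r(x)=\{\neg p^i(x):i\in\mathbb N\}$$
is finitely satisfiable in $w$.

By Lemma 1, an automaton accepting $w$ also accepts an elementarily equivalent word that realizes $r$. That word is a $\mathcal T$-word, since $\mathrm{Th}(w)$ contains $\psi^i$ for all $\psi\in\mathcal T$ and all $i$. It violates $\forall x\,\mathsf Fp(x)$. ∎

### Proof of Lemma 2

**Part 1.** Choose $\alpha$ and $\beta\in W$ with $(\mathrm{Th}(w),\alpha,\beta)\in P$. Identify the domain of $w$ with $\mathbb N$ by any bijection, and give the fresh arithmetic symbols their standard meaning. Interpret $A$ as $\alpha$, $B$ as $\beta$, and $\hat s(i,\cdots)$ as $s^i(\cdots)$. Define $\mathit{Tr}$ on codes of formulas by (A2), and let it be false elsewhere.

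Then (A1) holds, because every expansion of the standard model satisfies induction. Group (A3) holds by the choice of $\alpha$ and $\beta$. By Fact 1, this structure expands to a model of $\chi_P$. It satisfies $\mathrm{ST}_0(\phi)$, because the time variables range over exactly the positions of $w$.

Use these rigid interpretations in every state, and put $t=i$ in $\rho_i$. This is a run with trace $\beta$.

**Part 2.** Fix an accepting run. Its rigid symbols, together with those of $w$, give a model $N$ of $\Phi_P$ and of $\mathrm{ST}_0(\phi)$. In particular, the domain is infinite.

By induction on $i$, the value of $t$ in $\rho_i$ is $\underline i$. The last conjunct of the transition relation thus identifies $s^i(\cdots)$ with $\hat s(\underline i,\cdots)$. Therefore, for all $\Sigma^\infty$-formulas $\eta$ and all tuples $\bar a$,
$$w\models\eta(\bar a)\iff N\models\hat\eta(\bar a).\tag{2}$$

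Put $\alpha=\{i:N\models A(\underline i)\}$ and $\beta=\{i:N\models B(\underline i)\}$. Then $\beta$ is the trace of the run, so $\beta\in W$. By (2) and (A3), $(\mathrm{Th}(w),\alpha,\beta)\in P$. So $\alpha$ is an oracle for $w$.

If every element of $N$ is the value of a numeral, then $\mathrm{ST}_0(\phi)$ says precisely that $w\models\phi$. Suppose instead that $N$ is nonstandard. We show that $w$ is $\alpha$-saturated. Let $r(v_0,\ldots,v_m)$ be $\alpha$-recursive, with $r(v_0,a_1,\ldots,a_m)$ finitely satisfiable in $w$.

First we represent $r$ in $N$. In the standard model $(\mathbb N,\alpha)$, the set $r$ and its complement are defined by formulas $\exists u\,\delta_1(u,e)$ and $\exists u\,\delta_0(u,e)$. Here $\delta_0$ and $\delta_1$ are bounded formulas over arithmetic and $A$. Put
$$\pi(e):=\exists u\,\big(\delta_1(u,e)\land\forall v<u\,\neg\delta_0(v,e)\big).$$
The structure $(\mathbb N,\alpha)$ is an initial segment of $N$, so bounded formulas with standard arguments have the same truth value in both. If $e\in r$, a standard witness for $\delta_1$ shows that $N\models\pi(\underline e)$. If $e\notin r$, no standard $u$ satisfies $\delta_1$, and every nonstandard $u$ exceeds a standard witness for $\delta_0$. Hence, for standard $e$, we have $N\models\pi(\underline e)$ iff $e\in r$.

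Now consider the following $\Lambda$-formula with parameters:
$$\mu(n):=\exists z\,\Big(\bigwedge_{j=1}^m(z)_j=a_j\ \land\ \forall e<n\,\big(\pi(e)\to\mathit{Tr}(e,z)\big)\Big).$$
By finite satisfiability, (2) and (A2), it holds for every standard $n$. If it held for no other element, it would contradict induction. So it holds for some nonstandard $n$, with a witness $z$.

Every code in $r$ lies below this $n$ and satisfies $\pi$. By (A2) and (2), the element $(z)_0$ realizes $r(v_0,\bar a)$ in $w$. ∎

### Proof of Theorem 2

**Necessity.** Suppose $\mathcal A$ recognizes $\forall x\,\mathsf Fp(x)$ over the $M$-words with signature $\Delta\cup\{p\}$. Take $w$ and $r$ as in the proof of Theorem 1, and put
$$S=\{\beta\in W:\ \mathrm{Th}(M)\cup\mathrm{Run}_\beta\cup r(d)\text{ is consistent}\}.$$
By Lemma 1, $S$ is nonempty.

Suppose $M$ were $\beta$-saturated for some $\beta\in S$. By Fact 2, $M$ itself would expand to a model of $\mathrm{Run}_\beta\cup r(d)$. By (1), this gives an accepted $M$-word in which $d$ never satisfies $p$, a contradiction. So $M$ is $\beta$-saturated for no $\beta\in S$. The three cases follow.

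- For arbitrary $W$, the structure $M$ is not saturated.
- If $W$ is $\Sigma^1_1$, then $S$ is $\Sigma^1_1$ in $\mathrm{Th}(M)$, because the consistency requirement is $\Pi^0_1$ in $\beta$ and $\mathrm{Th}(M)$. So $M$ is not basis-saturated.
- If $\mathcal A$ is looping, we may take $\top$ as its only acceptance sentence. Then the only member of $S$ is the constant sequence $1$. So $M$ is not recursively saturated.

**Sufficiency.** Fix $\Sigma\supseteq\Delta$. It is enough to choose $P$ and $W$ with two properties: every $M$-word has an oracle, and $M$ is not $\alpha$-saturated for any oracle $\alpha$ of an $M$-word. Indeed, an $\alpha$-saturated $M$-word would have the $\alpha$-saturated reduct $M$. By Lemma 2, $\mathcal A(\phi,P,W)$ then recognizes $\phi$ over the $M$-words, for every $\phi$.

1. If $M$ is not recursively saturated, it is $\alpha$-saturated for no $\alpha$. Take $P=(2^{\mathbb N})^3$ and $W=2^{\mathbb N}$.
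2. If $M$ is not basis-saturated, there is a $\Sigma^1_1$ relation $R_0$ such that $\{\alpha:R_0(\mathrm{Th}(M),\alpha)\}$ is nonempty and $M$ is $\alpha$-saturated for none of its members. Let $R(\theta,\alpha)$ mean $R_0(\theta{\restriction}\Delta,\alpha)$, where $\theta{\restriction}\Delta$ is the set of $\Delta$-sentences in $\theta$. Take $P$ from Fact 4, and let $W$ be the Büchi condition. The oracles of each $M$-word are exactly the members of the set above.
3. If $M$ is not saturated, choose $\alpha_0$ such that $M$ is not $\alpha_0$-saturated. Take $P=\{(\theta,\alpha,\beta):\alpha=\beta\}$ and $W=\{\alpha_0\}$. ∎

### Proof of Corollary 1

By Theorem 2, it suffices to show that if $M$ is not saturated, then it is not basis-saturated. Such an $M$ omits a complete type $r(x,\bar a)$ over a finite tuple.

The complete types of $\mathrm{Th}(M)$ in the variables $x,\bar y$ form a countable class that is $\Pi^0_1$ in $\mathrm{Th}(M)$. By the effective perfect set theorem, every member of a countable class that is $\Sigma^1_1$ in $\xi$ is $\Delta^1_1$ in $\xi$ (Sacks 1990, Chapter III). So the singleton $\{r(x,\bar y)\}$ is $\Sigma^1_1$ in $\mathrm{Th}(M)$. Since $M$ is not $r$-saturated, it is not basis-saturated. ∎

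### Proof of Theorem 3

Let $\ell_n$ be the $n$-th prime. For $\alpha\subseteq\mathbb N$, let $r_\alpha(x)$ say, for each $n$, that $\ell_n$ divides $x$ if $n\in\alpha$ and does not divide $x$ otherwise. This set is $\alpha$-recursive, and it is finitely satisfiable in every model of Presburger arithmetic. Different sets $\alpha$ require different realizations, so no countable model is saturated. Recall also that Presburger arithmetic is decidable, so it belongs to every jump ideal.

Let $M_0=\mathbb Z$, which is not recursively saturated.

Obtain $M_1$ from Fact 3, with $\mathcal S$ the family of arithmetical sets. Then $M_1$ is recursively saturated. The set $\alpha=\emptyset^{(\omega)}$ is $\Delta^1_1$ but not arithmetical. The type of a realization of $r_\alpha$ would compute $\alpha$, so $M_1$ omits $r_\alpha$. The $\Sigma^1_1$ singleton $\{\alpha\}$ shows that $M_1$ is not basis-saturated.

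Finally, choose a member of each of the countably many nonempty $\Sigma^1_1$ subsets of $2^{\mathbb N}$, and let $\xi$ compute all of them. Obtain $M_2$ from Fact 3, with $\mathcal S$ the family of sets arithmetical in $\xi$. Since its theory is recursive, $M_2$ is basis-saturated. It is not saturated, as observed above.

Theorem 2 now gives all three claims. ∎

### Proof of Theorem 4

The implication $1\Rightarrow2$ is immediate.

For $2\Rightarrow3$, take an effective automaton recognizing $\phi$ over $\mathcal K$. Let $R(\theta,\beta)$ hold iff $\beta\in W$ and $\theta\cup\mathrm{Run}_\beta$ is consistent. This relation is $\Sigma^1_1$, and (a) follows from (1). For (b), Fact 2 expands $w$ to a model of $\mathrm{Run}_\beta$. So $w$ is accepted, and therefore satisfies $\phi$.

For $3\Rightarrow1$, take $P$ from Fact 4 and let $W$ be the Büchi condition. The oracles for $w$ are exactly the $\alpha$ with $R(\mathrm{Th}(w),\alpha)$. By (a) and Lemma 2(1), $\mathcal A(\phi,P,W)$ accepts all models of $\phi$ in $\mathcal K$. By (b) and Lemma 2(2), it accepts no other word of $\mathcal K$. Note that it also rejects every word with a finite domain. ∎

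### Proof of Corollary 2

Let $R(\theta,\alpha)$ hold iff $\theta$ is the theory of a word with domain $\mathbb N$ that satisfies $\phi$. Satisfaction is $\Delta^1_1$ uniformly in the formula, so $R$ is $\Sigma^1_1$ uniformly in $\phi$.

Apply Fact 4 and Encoding 1 with the Büchi condition. Both steps are computable. A word has an oracle iff it is elementarily equivalent to a model of $\phi$ with an infinite domain, so Lemma 2 gives the first claim. The second follows because elementary equivalence preserves being a $\mathcal T$-word. ∎

### Sentences for Theorems 5 and 6

Both proofs use the same signature. It has rigid arithmetic symbols, a rigid binary predicate $E$, a non-rigid constant $c$, and a non-rigid proposition $q$. Let $\gamma$ be the conjunction of:

- the finitely many axioms of $\mathrm{PA}^-$, the theory of nonnegative parts of discretely ordered rings;
- $\exists y\,\forall x\,\neg E(x,y)$ and $\forall yz\,\exists u\,\forall x\,\big(E(x,u)\leftrightarrow(E(x,y)\lor x=z)\big)$;
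- $c=0\ \land\ \mathsf G\,\forall x\,(x=c\to\mathsf X(c=x+1))$.

The last item says that $c^i=\underline i$ for all $i$. Thus $\gamma$ is equivalent to a recursive set $\Theta$ of $\Sigma^\infty$-sentences. Its models have infinite domains. At position $0$, the formula $\mathit{std}(x):=\mathsf F(x=c)$ defines their numerals, which form a copy of standard arithmetic.

For $w\models\gamma$, put
$$Q_w=\{i:w\models q^i\},\qquad \mathcal S_w=\big\{\{i:w\models E(\underline i,b)\}:b\text{ an element of }w\big\}.$$
The axioms for $E$ make every pattern of conditions $E(\underline i,y)$ or $\neg E(\underline i,y)$, one for each $i$, finitely satisfiable. The set $\{x\ne c^i:i\in\mathbb N\}$ is also finitely satisfiable. This gives the following observation.

**(∗)** If $w\models\gamma$ is $\alpha$-saturated, then $\mathcal S_w$ contains every $\alpha$-recursive set, and $w\not\models\forall x\,\mathit{std}(x)$.

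Let $\Psi(Q)$ be a formula of second-order arithmetic whose only free variable, if any, is the set variable $Q$. Translate it into an FOLTL sentence $\Psi^*$ as follows:

- relativize number quantifiers to $\mathit{std}$;
- replace each quantified set variable $Z$ by a fresh unrestricted variable $y_Z$, and each atom $\tau\in Z$ by $E(\tau,y_Z)$;
- replace each atom $\tau\in Q$ by $\mathsf F(\tau=c\land q)$.

Temporal operators are not nested in $\Psi^*$, so all of them are evaluated at position $0$. By induction on the formula, a model $w$ of $\gamma$ satisfies $\Psi^*$ iff $\Psi(Q_w)$ holds in $\mathbb N$ with set quantifiers ranging over $\mathcal S_w$. Define
$$\phi_\Psi:=\gamma\land\big(\forall x\,\mathit{std}(x)\ \lor\ \Psi^*\big).$$

For $Q\subseteq\mathbb N$, let $w_Q$ be the word over standard arithmetic in which $c^i=i$, the proposition $q$ holds exactly at the positions in $Q$, and $E(i,b)$ means that bit $i$ of $b$ is $1$. Then $w_Q\models\phi_\Psi$ for every $\Psi$.

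### Proof of Theorem 5

**Membership.** Code words and runs by elements of $2^{\mathbb N}$. Satisfaction is $\Delta^1_1$ and Büchi acceptance is $\Sigma^1_1$, both uniformly. So the statement that a given automaton and a given sentence agree on all words is $\Pi^1_2$. Büchi automata are finite objects, and $\Pi^1_2$ is closed under number quantifiers.

**Hardness.** Truth of sentences $\forall Q\,\exists Z\,\psi(Q,Z)$, with $\psi$ arithmetical, is $\Pi^1_2$-complete. Given such a sentence, put $\Psi(Q)=\exists Z\,\psi(Q,Z)$. We show that the sentence is true iff $\phi_\Psi$ has a Büchi automaton.

Suppose it is true. Define the arithmetical relation
$$R(\theta,\alpha)\iff\Theta\subseteq\theta\ \text{ and }\ \psi(\{i:q^i\in\theta\},\alpha).$$
Let $\mathcal K$ be the class of all words with infinite domains. Condition (a) of Theorem 4 holds by our assumption. For (b), suppose $R(\mathrm{Th}(w),\alpha)$ holds and $w$ is $\alpha$-saturated. Then $w\models\gamma$, and $\alpha\in\mathcal S_w$ by (∗). Hence $w\models\Psi^*$.

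The proof of Theorem 4 now gives a Büchi automaton that is correct on infinite domains and rejects all words with finite domains. As $\gamma$ has no finite models, this automaton recognizes $\phi_\Psi$.

Suppose instead that some $Q$ has no $Z$ with $\psi(Q,Z)$. An automaton recognizing $\phi_\Psi$ would accept $w_Q$. By Lemma 1, it would also accept an elementarily equivalent word $w$ that realizes $\{x\neq c^i:i\in\mathbb N\}$. This word satisfies $\gamma$ and has $Q_w=Q$, so it satisfies neither $\forall x\,\mathit{std}(x)$ nor $\Psi^*$. Thus no automaton recognizes $\phi_\Psi$.

**The consequence.** Equivalence of FOLTL sentences is $\Pi^1_1$. If a $\Sigma^1_2$ subset as in the statement existed, Büchi recognizability would amount to equivalence with one of its members, and would be $\Sigma^1_2$. No $\Pi^1_2$-complete set is $\Sigma^1_2$. ∎

### Proof of Theorem 6

Let $J_0,J_1,\ldots$ be an effective list of the primitive recursive subtrees of $\mathbb N^{<\mathbb N}$. The set $I=\{e:J_e\text{ has an infinite path}\}$ is $\Sigma^1_1$-complete. Let
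$$\Psi:=\exists Z\,\forall e\,\big(e\in Z\leftrightarrow\exists V\,(V\text{ codes an infinite path of }J_e)\big).$$
If a family of sets contains a path of $J_e$ for every $e\in I$, then $\Psi$ holds over that family iff the family contains $I$. We show that $\phi_\Psi$ is the required sentence.

**It has an automaton.** Choose $\alpha_0$ that computes $I$ and a path of each $J_e$ with $e\in I$. Put
$$P=\{(\theta,\alpha,\beta):\Theta\subseteq\theta,\ \alpha=\beta\},\qquad W=\{\alpha_0\}.$$
A word has an oracle iff it satisfies $\gamma$, and then its only oracle is $\alpha_0$. By (∗), every $\alpha_0$-saturated model of $\gamma$ satisfies $\Psi^*$. By Lemma 2, $\mathcal A(\phi_\Psi,P,W)$ recognizes $\phi_\Psi$.

**It has no effective automaton.** Write $\omega_1^\xi$ for the least ordinal not recursive in $\xi$, and $\omega_1^{\mathrm{CK}}$ for $\omega_1^\emptyset$. We use three standard results (Sacks 1990, Chapters II and III), where $\oplus$ now denotes the Turing join:

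- if $\zeta$ is $\Delta^1_1$ in $\xi$, then $\omega_1^\zeta\le\omega_1^\xi$;
- $\omega_1^I>\omega_1^{\mathrm{CK}}$;
- every nonempty class that is $\Sigma^1_1$ in $\xi$ contains some $\zeta$ with $\omega_1^{\xi\oplus\zeta}=\omega_1^\xi$ (Gandy's basis theorem).

Suppose an effective automaton recognizes $\phi_\Psi$. Take $R$ from Theorem 4, for the class of all words with infinite domains. Let $\theta=\mathrm{Th}(w_\emptyset)$. This set is $\Delta^1_1$, because $w_\emptyset$ is a computable structure. By (a) and Gandy's theorem, there is an $\alpha$ such that $R(\theta,\alpha)$ holds and $\xi_0=\theta\oplus\alpha$ satisfies $\omega_1^{\xi_0}=\omega_1^{\mathrm{CK}}$.

Given $\xi_e$, define $\zeta_e$ as follows. If $e\in I$, use Gandy's theorem to choose a code $\zeta_e$ of a path of $J_e$ with $\omega_1^{\xi_e\oplus\zeta_e}=\omega_1^{\xi_e}$. Otherwise put $\zeta_e=\emptyset$. Let $\xi_{e+1}$ be the Turing jump of $\xi_e\oplus\zeta_e$. By induction, $\omega_1^{\xi_e}=\omega_1^{\mathrm{CK}}$ for all $e$.

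The sets recursive in some $\xi_e$ form a countable jump ideal $\mathcal S$. It contains $\theta$, $\alpha$, and a path of $J_e$ for each $e\in I$, but it does not contain $I$. So $\Psi$ fails over $\mathcal S$.

Let $w$ be the model of $\theta$ that Fact 3 gives for $\mathcal S$. It satisfies $\gamma$, and $\mathcal S\subseteq\mathcal S_w$ by (∗). Conversely, each member of $\mathcal S_w$ is recursive in the type of an element, so $\mathcal S_w=\mathcal S$. Hence $w\not\models\Psi^*$. By (∗), also $w\not\models\forall x\,\mathit{std}(x)$.

Thus $w\not\models\phi_\Psi$, although $R(\mathrm{Th}(w),\alpha)$ holds and $w$ is $\alpha$-saturated. This contradicts (b). ∎
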